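# Critical Sampling of Periodic Piecewise Polynomial Signals with a Random Kernel and Polynomial-Time Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-mean, discrete-time, periodic signal with $K$ polynomial pieces of degree at most $R$ can be recovered by an annihilating filter from $2K(R+1)+1$ uniform samples. We lower this number to $K(R+1)+1$ and keep the reconstruction polynomial in time. The kernel is random, and each fixed signal, with arbitrary real coefficients, is recovered with probability as close to one as desired. For $K\ge2$ and period larger than $K(R+1)$, no distribution of kernels gives uniqueness in this sense with fewer samples. With the differentiated sinc kernel, $K(R+1)+3$ samples suffice when the coefficients have a bounded density. In continuous time, a random piecewise constant kernel and $K(R+2)+1$ samples suffice, given a bound on the resolution of the signal. The algorithms use lattice reduction and need the samples to polynomially many binary digits.

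## 1. INTRODUCTION

A sampling theorem says how many samples represent a signal, and how to get the signal back. Vetterli, Marziliano and Blu [1] proved one for zero-mean periodic piecewise polynomials. In discrete time, with $K$ pieces of degree at most $R$, they use $2K(R+1)+1$ samples. In continuous time they use $2K+1$ samples for splines, and $2K(R+1)+1$ when the pieces need not join smoothly [2]. Yet the discrete-time signal has at most $K(R+1)$ real parameters, and the continuous-time signal at most $K(R+2)$.

It is known that fewer samples can be enough when computation is free. A vector with $K$ nonzero entries is determined by $K+1$ measurements if its amplitudes are generic [3] or the measurements are random [4], and it is then found by a search over supports. A footnote of [1] points to this possibility. In continuous time, the related problem for differentiated Diracs has been approached by elimination theory [5].

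The efficient methods known to us leave a margin above the number of parameters. Spatial coupling uses $K+o(N)$ measurements for vectors of length $N$ with independent, identically distributed entries [6]. In the finite-field analogue, list decoding up to capacity leaves a margin $\varepsilon N$ [7, 8].

Our question is whether the margin can be removed altogether, with uniform samples and a polynomial-time algorithm. We obtain the following for zero-mean periodic signals.

| Signals | Kernel | Samples in [1, 2] | Samples here |
|---|---|---|---|
| Discrete time, each fixed signal (Theorem 1) | random | $2K(R+1)+1$ | $K(R+1)+1$ |
| Discrete time, coefficients with bounded density (Theorem 2) | differentiated sinc | $2K(R+1)+1$ | at most $K(R+1)+3$ |
| Continuous time, each fixed signal of given resolution (Theorem 3) | random, piecewise constant | $2K(R+1)+1$ | $K(R+2)+1$ |

Unlike those of [1, 2], these guarantees allow a failure probability $p$, at a cost polynomial in $\log(1/p)$. Some such allowance is necessary: for long periods, a scheme that separates all signals at once needs at least $2K(R+1)-2$ samples (Section 3.2).

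The idea is that the samples lie in a hyperplane which depends on the breakpoints but not on the real coefficients. That hyperplane has an integer description, so lattice reduction can look for it. Finding a hidden integer subspace from one generic vector in it is the orthogonal lattice method of Nguyen and Stern [9]. Lattice reduction has also been used for phase retrieval from a minimal number of measurements [10], and for regression with discrete-valued coefficients [11]. What we add is a kernel for which the method works without any genericity or discreteness of the amplitudes, and under the circulant structure that uniform sampling imposes.

Section 2 fixes the model. Section 3 treats discrete-time streams of Diracs and then piecewise polynomials. Section 4 passes to continuous time.

## 2. DEFINITIONS

Signals and kernels are real. In discrete time the period is $N=PM$, and the $P$ samples of $x$ through a kernel $\varphi$ are

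$$y[l]=\sum_{n\in\mathbb Z_N}x[n]\,\varphi[n-lM],\qquad l\in\mathbb Z_P. \tag{1}$$

**Definition 1.** The class $\mathcal X(K,R)$ consists of the zero-mean $N$-periodic signals that have at most $K$ breakpoints $n_k$ per period and are polynomials of degree at most $R$ on each interval $[n_k,n_{k+1}-1]$.

Write $\Delta x[n]=x[n]-x[n-1]$. The map $x\mapsto\Delta^{R+1}x$ is a bijection from the zero-mean signals with given breakpoints onto the zero-sum sequences supported in

$$S=\bigcup_k\{n_k,\dots,n_k+R\},\qquad |S|\le K(R+1). \tag{2}$$

A zero-mean signal satisfies $\|x\|_\infty\le N\|\Delta x\|_\infty$. Hence

$$\|x\|_\infty\le N^{R+1}\|\Delta^{R+1}x\|_\infty. \tag{3}$$

**Definition 2.** A *reconstruction algorithm* receives the parameters of the problem, a finite description of the kernel and an accuracy $\varepsilon\in(0,1)$. It may ask for the samples with absolute error at most $2^{-j}$, at cost $j$. Its running time is counted in bit operations.

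The signal itself need not have a finite description. Norms without a subscript are Euclidean or operator norms.

## 3. DISCRETE-TIME SIGNALS WITH FINITE RATE OF INNOVATION

We begin with streams of Diracs and obtain piecewise polynomials from them by differencing. Throughout, we use the following standard form of integer relation finding [12, 13].

**Lemma 1.** *Let $v\in\mathbb C^d$, let $H,C$ be positive integers, and put $G=2^d(d+1)H$. Suppose we are given Gaussian integers $\tilde v_j$ with $|\tilde v_j-Cv_j|\le1$. In polynomial time we can compute $q_1,\dots,q_s\in\mathbb Z^d$, $s\le d$, such that*

*(a) $\|q_i\|\le G$ and $|q_i\cdot v|\le(d+1)G/C$ for all $i$;*

*(b) every $q\in\mathbb Z^d$ with $\|q\|\le H$ and $q\cdot v=0$ lies in their span.*

*Proof.* Consider the lattice of vectors $(q,\operatorname{Re}q\cdot\tilde v,\operatorname{Im}q\cdot\tilde v)$, $q\in\mathbb Z^d$. The algorithm of [12] finds in polynomial time a basis $b_1,\dots,b_d$ whose Gram–Schmidt vectors satisfy $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$.

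Let $s$ be the largest index with $\|b_s^*\|\le(d+1)H$, or zero if there is none. For $i\le s$, let $q_i$ consist of the first $d$ coordinates of $b_i$. Then $\|b_i\|\le G$, which gives (a).

A vector $q$ as in (b) gives a lattice vector of norm at most $(d+1)H$. If $b_j$ is the last basis vector occurring in it, that norm is at least $\|b_j^*\|$. Hence $j\le s$. ∎

Note that $G$ does not depend on the precision $C$.

### 3.1. Stream of Diracs

Let $P\ge2$ and $0<p<1$. Fix a sequence $a$ on $\mathbb Z_N$ with at most $P-1$ nonzero entries and $\|a\|_\infty\le1$.

**A family of kernels.** Write $n=lM+c$ with $l\in\mathbb Z_P$ and $0\le c<M$. The local moments of $a$ are

$$u[l,j]=\sum_c(c+1)^j\,a[lM+c],\qquad 0\le j<2P.$$

We write $u=Ua\in\mathbb R^D$, where $D=2P^2$. By the Vandermonde determinant, $U$ annihilates no nonzero sequence with at most $2P$ nonzero entries.

A rational sequence with fewer than $P$ nonzero entries can be computed from its exact local moments in polynomial time. On each of the $P$ intervals one solves for the minimal annihilating filter, finds its integer roots, and solves a Vandermonde system, as in [1].

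To $w\in\mathbb R^D$ we associate the kernel

$$\varphi_w[lM+c]=\sum_j w[l,j]\,(c+1)^j.$$

The samples of $a$ through $\varphi_w$ are

$$y[l]=\sum_{l',j}w[l'-l,j]\,u[l',j]=:(A(w)u)[l]. \tag{4}$$

In this subsection, $S$ denotes any subset of $\mathbb Z_N$ of size exactly $P-1$. Let $U_S$ be the matrix formed by the corresponding columns of $U$, and let $V_S$ be its range, of dimension $P-1$. Define $q_S(w)\in\mathbb R^P$ and $\ell_S(w)\in\mathbb R^D$ by

$$q_S(w)\cdot y'=\det[A(w)U_S,\ y'],\qquad \ell_S(w)=A(w)^{\mathsf T}q_S(w). \tag{5}$$

Their entries are integer polynomials in $w$, of degrees at most $P-1$ and $P$. The vector $\ell_S(w)$ is orthogonal to $V_S$. We need to know that these vectors cut out exactly $V_S$, although the rows of $A(w)$ are shifts of each other.

**Lemma 2.** *If $u'\in\mathbb R^D\setminus V_S$, the polynomial $w\mapsto\ell_S(w)\cdot u'$ is not zero. Consequently the vectors $\ell_S(w)$, $w\in\mathbb R^D$, span $V_S^\perp$.*

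*Proof.* We may work over $\mathbb C$. We must find $w$ such that $A(w)$ is injective on the $P$-dimensional space $V'=V_S+\mathbb Cu'$.

Taking the Fourier transform in $l$ turns (4) into

$$\hat y[m]=\sum_j\hat w[-m,j]\,\hat u[m,j].$$

Let $F_m$ be the space of linear forms on $V'$ that depend only on $\hat u[m,\cdot]$. Choosing $w$ amounts to choosing one form freely from each $F_m$. By Rado's theorem [14], these can be chosen linearly independent if and only if $\dim\sum_{m\in I}F_m\ge|I|$ for every $I\subset\mathbb Z_P$.

Let $J$ be the complement of $I$, and let $E_J$ be the space of vectors whose transform is supported in $J$. The condition reads $\dim(V'\cap E_J)\le|J|$. It is clear for empty $J$. For nonempty $J$ it is enough to show that

$$\dim(V_S\cap E_J)<|J|. \tag{6}$$

Let $a'$ be supported in $S$, with $Ua'\in E_J$. Let $\hat a'[m,c]$ be the transform of $a'[lM+c]$ in $l$. For $m\notin J$ we have $\sum_c(c+1)^j\hat a'[m,c]=0$ for all $j<2P$. Fewer than $P$ values of $c$ occur, so $\hat a'[m,c]=0$.

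Thus $a'$ is fixed by two orthogonal projections of $\mathbb C^N$: the restriction $\Pi_S$ to $S$, and the restriction $\Pi_J$ to the frequencies $m\in J$. Every diagonal entry of $\Pi_J$ equals $|J|/P$. As in the uncertainty principle of [15], the dimension of the common fixed space is at most

$$\operatorname{tr}(\Pi_S\Pi_J\Pi_S)=\frac{(P-1)|J|}{P}<|J|.$$

This proves (6). ∎

**Drawing the kernel.** Set

$$W=\lceil4PDN^P/p\rceil,\qquad d=P^2D,\qquad H=(PD^2WM^{2P})^P,\qquad G=2^d(d+1)H,$$

and let $b$ be the least integer with $2^b\ge2d(2G+1)^d/p$.

Draw $w_0,\dots,w_{D-1}$ uniformly from $\{1,\dots,W\}^D$, and $\theta$ uniformly from $\{j2^{-b}:0\le j<2^b\}$, all independently. Put

$$w(z)=\sum_{i<D}w_iz^i,\qquad \varphi=\varphi_{w(\theta)}. \tag{7}$$

The description of the kernel is the list $w_0,\dots,w_{D-1},\theta$.

We identify $q\in\mathbb Z^d$ with a vector $q(z)$ of $P$ integer polynomials of degree less than $PD$, and define

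$$f_q(z)=q(z)\cdot A(w(z))u.$$

This real polynomial has degree at most $d$ and does not depend on $\theta$. Consider three events.

- **(E1)** For every $S$, the vectors $\ell_S(w(1)),\dots,\ell_S(w(D))$ span $V_S^\perp$.
- **(E2)** For every $S$, the matrix $A(w(\theta))$ is injective on $V_S+\mathbb Ru$.
- **(E3)** Every root of every nonzero $f_q$ with $\|q\|\le G$ is at distance at least $2^{-b-1}$ from $\theta$.

A nonzero polynomial of degree $e$ vanishes with probability at most $e/W$ at a uniform point of a grid with $W$ values per coordinate [16]. There are at most $N^P$ sets $S$.

For (E1), the map from $(w_0,\dots,w_{D-1})$ to $(w(1),\dots,w(D))$ is a linear bijection. By Lemma 2, some minor of order $\dim V_S^\perp$ of the vectors in (E1) is therefore a nonzero polynomial in the $w_i$. Its degree is at most $PD$. So (E1) fails with probability at most $N^PPD/W\le p/4$.

For (E2), choose $u'\notin V_S$ with $u\in V_S+\mathbb Ru'$. Given all the random variables except $w_0$, the point $w(\theta)$ is uniform on a translate of the grid. By Lemma 2, $\ell_S(w(\theta))\cdot u'$ vanishes with probability at most $P/W$. So (E2) fails with probability at most $p/4$.

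For (E3), fix the $w_i$. There are at most $d(2G+1)^d$ roots, and each excludes at most one value of $\theta$. So (E3) fails with probability at most $p/2$.

From now on we assume that all three events hold.

**Uniqueness.** Suppose $a'$ is supported in some $S$ and has the same samples as $a$. Then $Ua'=u$ by (E2). The difference $a'-a$ has fewer than $2P$ nonzero entries, so $a'=a$.

**The algorithm.** It has a precision parameter $C$, chosen below.

1. Apply Lemma 1 to $v=(\theta^iy[l])_{0\le i<PD,\ l\in\mathbb Z_P}$, obtaining $q_1,\dots,q_s$.
2. Form the integer matrix $\Lambda$ that maps $u'\in\mathbb R^D$ to the coefficients of all the polynomials $q_i(z)\cdot A(w(z))u'$. Compute $Z=\ker\Lambda$.
3. Take a rational $\tilde y$ with $\|\tilde y-y\|\le1/C$. Compute exactly the vector $\tilde u\in Z$ that minimizes $\|A(w(\theta))\tilde u-\tilde y\|$.
4. By annihilating filters, compute the sequence $\tilde a$ with fewer than $P$ nonzero entries such that $U\tilde a=\tilde u$.

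To analyze it, fix a set $S$ containing the support of $a$. Let $\Gamma$ denote computable bounds, possibly different at each occurrence, whose logarithms are polynomial in $P$, $\log N$ and $\log(1/p)$. They depend neither on $a$ nor on $C$.

*The space $Z$ is contained in $V_S$.* Each entry of $A(w(z))U_S$ is an integer polynomial of degree less than $D$, and the absolute values of its coefficients sum to at most $D^2WM^{2P}$. Expanding the minors in (5) shows that $q_S(w(z))$ is an element of $\mathbb Z^d$ of norm at most $H$.

Its product with $v$ is $q_S(w(\theta))\cdot y$, which is zero because $u\in V_S$. By Lemma 1(b), it is a linear combination of the $q_i$. Hence every $u'\in Z$ satisfies $\ell_S(w(z))\cdot u'=0$ identically in $z$, and (E1) gives $u'\in V_S$.

By (E2), the minimizer in step 3 is therefore unique. It is a rational vector of $V_S$, so step 4 succeeds and $\tilde a$ is supported in $S$.

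*The vector $u$ is close to $Z$.* Let $r$ be a root as in (E3). Then

$$1+|r|\le2+|\theta-r|\le2^{b+3}|\theta-r|.$$

Multiplying over the roots bounds the sum of the absolute values of the coefficients:

$$\|f_q\|_1\le2^{(b+3)d}\,|f_q(\theta)|\qquad\text{whenever }\|q\|\le G. \tag{8}$$

So a relation that nearly holds at the single point $\theta$ nearly holds for all $z$. Since $f_{q_i}(\theta)=q_i\cdot v$, Lemma 1(a) and (8) give $\|\Lambda u\|\le\Gamma/C$. Also $\|\Lambda\|\le\Gamma$.

For a nonzero integer matrix $X$ with at most $D$ columns, the product of the squared nonzero singular values is a positive integer. Indeed, up to sign it is a coefficient of the characteristic polynomial of $X^{\mathsf T}X$. Therefore

$$\text{every nonzero singular value of }X\text{ is at least }\|X\|^{-D}. \tag{9}$$

Applied to $\Lambda$, this gives $u_0\in Z$ with $\|u-u_0\|\le\Gamma/C$.

*The output is close to $a$.* Comparing $\tilde u$ with $u_0$ in step 3 gives

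$$\|A(w(\theta))U(\tilde a-a)\|\le\Gamma/C.$$

The matrix $2^{bD}A(w(\theta))U_S$ has integer entries and norm at most $\Gamma$, and it is injective by (E2). Hence $\|\tilde a-a\|\le\Gamma/C$ by (9).

Take $C=\lceil2\Gamma/\varepsilon\rceil$ and set to zero the entries of $\tilde a$ of modulus at most $\varepsilon/2$. The result is within $\varepsilon$ of $a$ in each entry, and it vanishes wherever $a$ does. All dimensions and bit lengths are polynomial, and the events (E1)–(E3) do not involve $\varepsilon$. We have proved:

**Proposition 1.** *Let $a$ be an $N$-periodic stream of at most $K$ Diracs, $K\ge1$, with real weights of modulus at most one. Let $P=N/M\ge K+1$, and draw the kernel (7). With probability at least $1-p$:*

*(i) no other stream of fewer than $P$ Diracs has the same $P$ samples;*

*(ii) for every $\varepsilon$, the algorithm returns $\tilde a$ with $\operatorname{supp}\tilde a\subset\operatorname{supp}a$ and $\|\tilde a-a\|_\infty\le\varepsilon$, in time polynomial in $P$, $\log N$, $\log(1/p)$ and $\log(1/\varepsilon)$.*

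### 3.2. Piecewise Polynomial Signals

Let $x\in\mathcal X(K,R)$ with $\|x\|_\infty\le1$. As in [1], we move the differences onto the kernel. With $\Delta^*\varphi[n]=\varphi[n]-\varphi[n+1]$, put

$$\psi=(\Delta^*)^{R+1}\varphi. \tag{10}$$

The samples of $x$ through $\psi$ are those of $a=\Delta^{R+1}x$ through $\varphi$. By (2), $a$ has at most $K(R+1)$ nonzero entries, each of modulus at most $2^{R+1}$.

After rescaling, Proposition 1 gives $a$ to accuracy $\varepsilon/(2PN^{R+1})$. If necessary, we change one entry in the support of the output so that its sum is zero. We then sum $R+1$ times, fixing each constant by the zero-mean condition. These summations act on fewer than $P$ polynomial pieces and are done in closed form. By (3), the result is within $\varepsilon$ of $x$. This yields our main result.

**Theorem 1.** *Let $x\in\mathcal X(K,R)$ with $\|x\|_\infty\le1$, and let $M$ be a divisor of $N$ such that*

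$$P=N/M\ge K(R+1)+1.$$

*Draw the kernel $\psi$ by (7) and (10), independently of $x$. With probability at least $1-p$:*

*(i) no other signal in $\mathcal X(K,R)$ has the same $P$ samples;*

*(ii) for every $\varepsilon$, a piecewise polynomial $\tilde x$ with $\|\tilde x-x\|_\infty\le\varepsilon$ is computed from the samples in time polynomial in $P$, $\log N$, $\log(1/p)$ and $\log(1/\varepsilon)$.*

Nothing is assumed about the lengths of the pieces or the sizes of the jumps.

We now show that the count cannot be lowered. Let $K\ge2$, $N>K(R+1)$ and $P\le K(R+1)$. We look for a linear space $V\subset\mathcal X(K,R)$, a signal $x_*\in\mathcal X(K,R)\setminus V$, and a space $Y$ with $\dim Y\le\dim V$, such that every kernel maps $V$ and $x_*$ into $Y$.

If $P<K(R+1)$, fix $K$ breakpoints at least $R+1$ apart, and let $V$ consist of the zero-mean signals with these breakpoints. Then $\dim V=K(R+1)-1\ge P$, and we take $Y=\mathbb R^P$.

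If $P=K(R+1)$, take the breakpoints $n_k=kN/K$ and put $\omega=e^{2\pi i/K}\ne1$. Let $V$ consist of the zero-mean signals with $\Delta^{R+1}x=\operatorname{Re}g$, where $g$ is supported in the set (2) and $g[n+N/K]=\omega g[n]$. Such a $g$ automatically has zero sum. Since $N/K=(R+1)M$, the samples of these signals and of their translates lie in

$$Y=\{\operatorname{Re}\eta:\ \eta\in\mathbb C^{\mathbb Z_P},\ \eta[l+R+1]=\omega\,\eta[l]\}.$$

Listing the $P$ points of (2) in order identifies $V$ with $Y$, so their dimensions agree.

In both cases the set (2) is not all of $\mathbb Z_N$. A suitable translate of a nonzero element of $V$ therefore serves as $x_*$, and we scale it so that $\|x_*\|_\infty\le1$.

For a given kernel, either the sampling map is not injective on $V$, or it maps $V$ onto $Y$. In the first case the zero signal shares its samples with another element of $V$. In the second case $x_*$ does. Hence:

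**Proposition 2.** *Let $K\ge2$, $N>K(R+1)$ and $N/M\le K(R+1)$. For every distribution of kernels, there is an $x\in\mathcal X(K,R)$ with $\|x\|_\infty\le1$ for which conclusion (i) of Theorem 1 fails with probability at least $1/2$.*

The probability in Theorem 1 cannot be dispensed with either. If $N\ge2K(R+1)$, there are two disjoint sets (2) of full size. The corresponding signals span a space of dimension $2K(R+1)-2$, all of whose elements are differences of two signals in $\mathcal X(K,R)$. A linear scheme that is injective on the whole class needs at least that many samples.

### 3.3. The Sinc Kernel

When the coefficients are random, the kernel need not be. Let $\varphi$ be the periodized sinc with passband $[-B,B]$, and define $\psi$ by (10). Up to a shift and a sign, this is the kernel of [1], with about half its bandwidth. Assume $P\ge2B+1$ and

$$2B\ge K(R+1)\ \text{ if }R\ge2,\qquad 2B\ge K(R+1)+1\ \text{ if }R\le1. \tag{11}$$

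Put $a=\Delta^{R+1}x$ and $\zeta=e^{-2\pi i/N}$. There is no aliasing, so the Fourier transform of the samples gives

$$\hat a[m]=\sum_na[n]\zeta^{mn},\qquad|m|\le B.$$

Fix the breakpoints, and let $S$ be the set (2). Suppose that $\|x\|_\infty\le1$ and that the free coordinates $(a[n])_{n\in S\setminus\{n_0\}}$ have a joint density bounded by $2^\beta$, with $\beta\ge0$.

Apply Lemma 1 to $v=(\zeta^j\hat a[m])_{0\le j<N,\ |m|\le B}$, with $d=N(2B+1)$ and $H=2^N$. To $q\in\mathbb Z^d$ associate the function

$$g_q(n)=\sum_{j,m}q_{j,m}\,\zeta^{j+mn}.$$

Since $a$ has zero sum,

$$q\cdot v=\sum_{n\in S\setminus\{n_0\}}a[n]\,\big(g_q(n)-g_q(n_0)\big). \tag{12}$$

Let $\|q\|\le G$, and suppose that $g_q$ is not constant on $S$. Then one coefficient in (12) is a nonzero algebraic integer of degree at most $N$. Its conjugates have modulus at most $2dG$ and their product is a nonzero integer, so its own modulus is at least $(2dG)^{-N}$. Integrating first over the corresponding coordinate, and using $|a[n]|\le2^{R+1}$, we get

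$$\Pr\{|q\cdot v|\le\eta\}\le2^{\beta+(R+2)N+1}(2dG)^N\eta.$$

Take $\eta=(d+1)G/C$ and sum over the at most $(2G+1)^d$ vectors $q$. For a suitable $C$ of polynomial bit length, all the functions $g_{q_i}$ are then constant on $S$ with probability at least $1-p$. We assume this from now on.

For $0\le j\le2B-|S|$, the function

$$h_j(n)=\zeta^{(j-B)n}\prod_{s\in S}(\zeta^n-\zeta^s)$$

vanishes exactly on $S$. It equals $g_q$ for some $q$ with $\|q\|\le2^{|S|}\le H$. By Lemma 1(b), it lies in the span of the $g_{q_i}$.

Partition $\mathbb Z_N$ according to the values $(g_{q_i}(n))_i$, using exact arithmetic in $\mathbb Q(\zeta)$. The set $S$ lies within one class, and $h_0$ shows that it is the whole class. It remains to recognize this class.

- If $2B>|S|$, the ratio $h_1/h_0=\zeta^n$ separates the points outside $S$. All other classes are then single points.
- If $2B=|S|$, then $R\ge2$ by (11). The function $h_0$ is a constant multiple of $\prod_{s\in S}\sin(\pi(t-s)/N)$, a real trigonometric polynomial of degree $B$ with $2B$ simple zeros. It has exactly one critical point between consecutive zeros. Suppose it took the same nonzero value at $n-1$, $n$ and $n+1$. It would have two critical points, and hence a zero, in $(n-1,n+1)$. This is impossible, since its zeros are integers.

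For $R\ge2$, therefore, $S$ is the only class containing three consecutive points. For $R\le1$, it is the only class with more than one point, unless $|S|=1$, in which case $x=0$.

Once $S$ is known, $a$ solves a Vandermonde system whose nodes are at least $1/N$ apart. Polynomially many digits suffice to solve it, and (3) gives $x$.

**Theorem 2.** *Let $x\in\mathcal X(K,R)$ have arbitrary fixed breakpoints and random coefficients. Assume that $\|x\|_\infty\le1$ and that the free coordinates of $\Delta^{R+1}x$ have a density at most $2^\beta$. Sample $x$ with the differentiated sinc kernel of passband $[-B,B]$, where $B$ satisfies (11) and $N/M\ge2B+1$. With probability at least $1-p$, the signal is recovered to accuracy $\varepsilon$ in time polynomial in $N$, $\beta$, $\log(1/p)$ and $\log(1/\varepsilon)$.*

In particular, $N/M\ge K(R+1)+3$ is always enough. When $R\ge2$ and $K(R+1)$ is even, $N/M\ge K(R+1)+1$ is enough.

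## 4. CONTINUOUS-TIME SIGNALS WITH FINITE RATE OF INNOVATION

The knots are now real numbers. We split each one into the index of a small cell, which lattice reduction can find, and a position within the cell, which costs one more sample.

Let $x$ have period one, zero mean and $\|x\|_\infty\le1$. Suppose it has at most $K$ knots $t_k$ per period, and equals a polynomial $x_k$ of degree at most $R$ on $[t_k,t_{k+1})$. No continuity is required.

**Definition 3.** The signal has *resolution* $\delta\in(0,1]$ if, for every $k$, we have $t_{k+1}-t_k\ge\delta$ and

$$\Big|\int_{t_k}^{t}(x_k-x_{k-1})\Big|\ge\delta\,|t-t_k|^{R+1}\qquad\text{for }|t-t_k|\le\delta. \tag{13}$$

At a true knot, the integral is a nonzero polynomial in $t$ of degree at most $R+1$. So every periodic piecewise polynomial has some positive resolution.

### 4.1. Reduction to a Stream of Diracs

Let $P\ge K(R+2)+1$, and put

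$$M=\lceil(2R+3)/\delta\rceil,\qquad N=PM,\qquad h=1/N.$$

Call $[nh,(n+1)h)$ cell $n$, and let $\bar x[n]$ be the average of $x$ over it. Draw $\psi[n]$ by (7) and (10), and use the piecewise constant kernel

$$\psi(t)=h^{-1}\psi[\lfloor t/h\rfloor]. \tag{14}$$

The samples at the multiples of $T=1/P$ are

$$y[l]=\int_0^1x(t)\,\psi(t-lT)\,dt=\sum_n\bar x[n]\,\psi[n-lM].$$

Let $n_k$ be the cell containing $t_k$. The cell averages of a polynomial form a polynomial sequence of the same degree. Hence $a=\Delta^{R+1}\bar x$ is supported in the clusters

$$I_k=\{n_k,\dots,n_k+R+1\},$$

which contain at most $K(R+2)\le P-1$ points in all.

Proposition 1 and the summation of Section 3.2 now apply. With probability at least $1-p$, they give $a$, and any desired value of $\bar x$, to any accuracy in polynomial time.

### 4.2. Piecewise Polynomial Signals

We first check that every cluster is detected. Subtract from $\bar x$ the cell averages of the polynomial $x_{k-1}$. The resulting sequence vanishes on the $R+1$ cells before $n_k$, and its $(R+1)$th difference is $a$. On the $R+1$ cells after $n_k$ it equals the averages of $x_k-x_{k-1}$. These averages are therefore at most $(R+2)^{R+1}\max_{I_k}|a|$ in modulus.

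A polynomial of degree at most $R$ is determined by its averages on $R+1$ consecutive cells, since zero averages would give it $R+1$ zeros. After rescaling the cells to unit length, this is a fixed rational linear system of bit size polynomial in $R$. So there is a computable $c_R$, with $\log c_R$ polynomial in $R$, such that

$$|x_k-x_{k-1}|\le c_R\max_{I_k}|a|\qquad\text{on }[t_k,t_k+h].$$

With (13), this gives $\max_{I_k}|a|\ge\delta h^R/c_R$.

At any accuracy finer than this bound, the support of $\tilde a$ lies in the clusters and meets each of them. Points of one cluster differ by at most $R+1$. Points of different clusters differ by at least $R+2$, because $(2R+3)h\le\delta$. We can thus select one index $i_k$ from each cluster.

The cells $i_k+1,\dots,i_k+R+1$ lie in piece $k$. Their averages determine $x_k$, with a loss of only polynomially many digits.

Finally, let $[\alpha,\alpha']$ be the union of the cells $i_k-R-1,\dots,i_k$. It contains $t_k$ and has length less than $\delta$, so it contains no other knot. Consider the polynomial

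$$F(t)=\int_\alpha^{\alpha'}x-\int_\alpha^tx_{k-1}-\int_t^{\alpha'}x_k=\int_{t_k}^t(x_k-x_{k-1}).$$

From the first expression, we can compute a rational polynomial $\tilde F$ within any prescribed $\eta$ of $F$ on $[\alpha,\alpha']$. The set where $|\tilde F|<2\eta$ contains $t_k$. Isolating the real roots of $\tilde F^2-4\eta^2$, which takes polynomial time [17], yields a rational point $\tilde t_k\in[\alpha,\alpha']$ in this set. By (13),

$$|\tilde t_k-t_k|\le(3\eta/\delta)^{1/(R+1)}.$$

Polynomially many digits again suffice.

With exact data, the same steps show that $\bar x$ determines $x$ among signals of resolution $\delta$. Together with Proposition 1(i), this gives uniqueness, and we can state:

**Theorem 3.** *Let $x$ be a zero-mean, $1$-periodic signal with $\|x\|_\infty\le1$, at most $K$ polynomial pieces of degree at most $R$, and resolution $\delta$. Let $1/T=P$ be an integer with*

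$$P\ge K(R+2)+1.$$

*Draw the kernel (14), whose distribution depends only on $P$, $R$, $\delta$ and $p$. With probability at least $1-p$:*

*(i) no other such signal has the same $P$ samples;*

*(ii) for every $\varepsilon$, the knots and the polynomial coefficients are computed to accuracy $\varepsilon$ in time polynomial in $P$, $\log(1/\delta)$, $\log(1/p)$ and $\log(1/\varepsilon)$.*

The knots need not lie on a grid. The kernel does not depend on $\varepsilon$, so the same samples give the signal to every accuracy. The count $K(R+2)+1$ is one more than the number of knots and coefficients, or two more once the zero-mean constraint is subtracted.

## 5. CONCLUSION

The oversampling of the annihilating filter is not needed for polynomial-time reconstruction of zero-mean periodic piecewise polynomials, provided a small probability of failure is allowed. With a random kernel, $K(R+1)+1$ uniform samples suffice in discrete time, and Proposition 2 shows that this is the exact threshold for $K\ge2$ and $N>K(R+1)$. In continuous time, $K(R+2)+1$ samples suffice at any prescribed resolution.

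The precision required of the samples is polynomial but large, and we make no claim about performance at practical noise levels. We also leave open whether the count $K(R+2)+1$ can be reached in polynomial time with the continuous-time sinc kernel.

## REFERENCES

[1] M. Vetterli, P. Marziliano and T. Blu, "A sampling theorem for periodic piecewise polynomial signals," *Proc. ICASSP*, 2001.

[2] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

[4] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[5] A. Grosdos Koutsoumpelias and M. Wageringel, "Moment ideals of local Dirac mixtures," arXiv:1809.09934.

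[6] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: error-correction with optimal redundancy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005.

[9] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," *Proc. CRYPTO*, 1999.

[10] A. Andoni, D. Hsu, K. Shi and X. Sun, "Correspondence retrieval," *Proc. COLT*, 2017.

[11] D. Gamarnik, E. C. Kızıldağ and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

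[12] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[13] J. Håstad, B. Just, J. C. Lagarias and C. P. Schnorr, "Polynomial time algorithms for finding integer relations among real numbers," *SIAM J. Comput.*, vol. 18, 1989.

[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[15] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[16] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[17] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
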